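# The Cost of Graph Smoothing in Bayesian Label Shift Estimation: Matching Bounds on Every Label Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood estimation of target class priors under label shift is a convex problem. The Graph-Smoothed Bayesian Black-Box Shift Estimator (GS-B³SE) adds a Laplacian–Gaussian prior on the log-odds, and we ask which label graphs keep its posterior computable. We show that one electrical quantity gives the answer. For $n$ target predictions and prior precision $\tau$, let $h$ be the largest $k$ such that some $k$ labels each lie at effective resistance at least $k\tau/n$ from the other $k-1$. On every connected graph, the posterior of the class priors, given the confusion matrix and $\tau$, can be sampled and maximized in time $\exp(\tilde O(h))$. Conversely, for every connected graph and every ratio $n/\tau$, both tasks cost $\exp(\tilde\Omega(h))$ in the worst case under the non-uniform exponential time hypothesis. Unconditionally, the posterior can have $2^{\tilde\Omega(h)}$ modes.

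## 1 Introduction

A deployed classifier often meets class frequencies that differ from those of its training data. If the class-conditional feature laws are unchanged, its predictions on the target domain have law $Cq$, where $C$ is the confusion matrix and $q$ is the unknown target prior [15, 23]. The log-likelihood is concave in $q$, so computation is no obstacle even with many classes [1].

Kimura [13] proposed GS-B³SE to share information between similar labels. It writes $q=\operatorname{softmax}(\theta)$ and gives $\theta$ a Gaussian prior whose precision is a multiple of the Laplacian $L$ of a label graph. Its tractability is supported there by a geodesic convexity theorem, with a modulus that grows with the algebraic connectivity $\lambda_2(L)$.

Two issues remain. **(i) Loss of convexity.** The data term is convex in $q$ and the penalty is convex in $\theta$, but their sum need not be convex in any geometry. The convexity theorem already fails with three labels (Proposition 2). **(ii) The role of the graph.** A user holds one particular graph, built from an ontology or an embedding. Hardness on a specially constructed graph would say nothing about that one.

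We determine the worst-case cost of inference on each graph separately, up to logarithmic factors in the exponent. The relevant quantity is the *resistance index* $h$, which counts the labels that the data can move independently against the prior. It can rank graphs in the opposite order to $\lambda_2(L)$. With $K$ labels and $n/\tau=K$, two cliques joined by one edge admit polynomial-time inference, whereas every bounded-degree expander is nearly exponentially hard.

**Contributions.** i) We introduce the resistance index and a sampler built from noisy EM steps (Section 4). ii) For every connected graph and every ratio $n/\tau$, we prove (a) mixing in $\exp(\tilde O(h))$ steps, (b) the existence of posteriors with $2^{\tilde\Omega(h)}$ modes, and (c) a matching conditional lower bound for all algorithms (Section 5). iii) We show that no choice of Riemannian metric restores convexity (Section 6).

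## 2 Related Literature

**Estimators under label shift.** Saerens et al. [23] estimate $q$ by EM, and Lipton et al. [15] invert the confusion matrix. Alexandari et al. [1] observe that the likelihood is concave. The model studied here is that of Kimura [13].

**Inference for mixture proportions.** For fixed $C$ and $\tau$, the model is a correlated topic model [3] with Laplacian precision. Than and Ho [26] study when the logistic-normal objective is concave at a typical point. Sontag and Roy [25] prove NP-hardness of optimization and sampling under sparse Dirichlet priors. We borrow their idea of treating mixture components as sets and observed symbols as elements. Their priors are symmetric in the components, whereas our reduction must work with whatever dependence the given graph imposes.

**Sampling beyond log-concavity.** General smooth targets need exponentially many queries in the dimension [9]. Better bounds are known when non-convexity is confined to a fixed subspace, as for indefinite quadratic programs [27] and approximately low-rank Ising models [14]. Luu and Wang [16] analyze a Langevin method for difference-of-convex potentials under dissipativity. Metropolis corrections of diffusion paths are developed by Chen et al. [4] and Hill [10], and their mixing is studied by Oberdörster [20].

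**Positioning of this work.** We also split off a small subspace, but the remaining conditional law need not be log-concave. Only the trace of its negative curvature is bounded. To our knowledge, neither an upper bound in terms of $h$ nor a lower bound valid on every graph was previously available.

## 3 Preliminaries

**Problem Setting.** Let $\mathcal G$ be a connected graph on $K\ge2$ labels, with weights $W_{ij}\in[0,1]$, smallest positive weight $w_*$, and Laplacian $L$. Put $\mathcal E(\theta)=\frac12\theta^\top L\theta$.

An *instance with ratio* $\beta>0$ consists of a positive, invertible, column-stochastic $K\times K$ matrix $C$ and integer counts $n_j\ge0$ with sum $n\ge1$. The prior precision is $\tau=n/\beta$. As in Section 6 of [13], we hold $C$ and $\tau$ fixed. The posterior on $\{\theta:\mathbf 1^\top\theta=0\}$ is then $\pi\propto e^{-F}$, where

$$
F(\theta)=\tau\,\mathcal E(\theta)-\sum_j n_j\log (Cq)_j,\qquad q=\operatorname{softmax}(\theta).
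$$

Adding a constant to $\theta$ does not change $F$. Throughout,

$$
M=3K(1+\beta)/w_*,\qquad \Lambda=\log M,
$$

and $\tilde O,\tilde\Omega$ hide powers of $\log(nM)$.

**Effective Resistance.** For a nonempty set $S$ of labels, let

$$
R(a\leftrightarrow S)=\max\{\theta_a^2:\ \theta|_S=0,\ \theta^\top L\theta\le1\},
$$

and put $R(a\leftrightarrow\emptyset)=\infty$. This is the effective resistance from $a$ to $S$ [17]. It is nonincreasing in $S$ and is at most $K/w_*$ for nonempty $S$.

## 4 Methodology

The **resistance index** of $(\mathcal G,\beta)$ is

$$
h=\max\bigl\{|S|:\ R(a\leftrightarrow S\setminus a)\ge |S|/\beta\ \text{ for all }a\in S\bigr\}.
$$

Thus $1\le h\le K$. It is defined as a packing number, but it also controls covering.

**Lemma 1.** *There is a nonempty set $S$ with $|S|\le h$ and $R(a\leftrightarrow S)\le(h+1)/\beta$ for every label $a$.*

Exhaustive search finds $h$ and such an $S$ in time $K^{O(h)}$. Fix $o\in S$, normalize $\theta_o=0$, and use the inner product $\tau\theta^\top L\theta'$. Choose orthonormal coordinates $p=(u,x)$, where $x$ describes the vectors vanishing on $S$ and $u$ describes their orthogonal complement. Up to a constant, $F$ equals

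$$
V(p)=\tfrac12|p|^2+g(p)-f(p),
$$

where

$$
g=n\log\sum_i e^{\theta_i},\qquad f=\sum_j n_j\log\sum_i\frac{C_{ji}}{\max_l C_{jl}}\,e^{\theta_i}.
$$

Both $f$ and $g$ are convex. With $u$ fixed, one penalized EM step from $y$ is

$$
T_u(y)=\arg\min_z\Bigl\{\tfrac12|z|^2+g(u,z)-\langle\nabla_xf(u,y),z\rangle\Bigr\}.
$$

Let $J=\lceil\log_2(nM)\rceil$. We use two kinds of paths $(u,y_0,\dots,y_J)$.

- i) A *forward path* from $(u,x)$ has $y_0=x$ and independent increments $y_j-y_{j-1}\sim\mathcal N(0,2^{j-1}I)$. Let $\Pi$ be its density when $(u,x)\sim\pi$.
- ii) A *backward path* starts from $(u,y_J)\sim\mathcal N(0,2^JI)$ and draws $y_{j-1}\sim\mathcal N\bigl(\tfrac12(y_j+T_u(y_j)),\,2^{j-2}I\bigr)$ for $j=J,\dots,1$. Let $Q$ be its density.

The weight $\omega=\Pi/Q$ is computable up to a constant factor. One transition of the sampler draws a forward path from the current state, with weight $\omega$, and an independent backward path, with weight $\omega'$. It moves to the endpoint $(u',y_0')$ of the backward path with probability $\min(1,\omega'/\omega)$.

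**Relationship to Existing Work**

- The map $T_u$ is the update of [23] with a Laplacian M-step, and is an instance of the concave–convex procedure [28].
- Path weights of this form go back to annealed importance sampling [18] and diffusion models [24]. The Metropolis correction is of the kind used in [4, 10]. Here an EM step replaces the score estimate.

## 5 Theory

All proofs are given in Appendix A. We begin with the upper bound.

**Theorem 1.** *For every instance, the sampler is reversible with respect to $\pi$. From any initial state, its law after $(nM)^{60h}\log(1/\delta)$ transitions is within $\delta$ of $\pi$ in total variation.*

The next lemma connects sampling with optimization.

**Lemma 2.** *With probability at least $0.99$, a draw from $\pi$ satisfies $F\le\min F+4K\log(4nM)$.*

Multiplying $\tau$ and all counts by an integer multiplies $F$ by that integer and preserves $h$. Theorem 1 and Lemma 2 therefore give the following.

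**Corollary 1.** *For $\delta\in(0,1]$, a point with $F\le\min F+\delta$ can be found with probability $0.9$ in time $(nM/\delta)^{O(h)}$.*

The lower bounds rest on a feedback effect. Attributing observations to a label raises its log-odds, which makes it a better explanation for further observations. Proposition 1 in Appendix A finds, in any graph, $\tilde\Omega(h)$ labels on which this effect is strong and nearly independent.

Call a bounded open set a *well* if it contains a point where $F$ is smaller than everywhere on its boundary. Every well contains a local minimum.

**Theorem 2.** *There is an absolute constant $c$ such that, for every $(\mathcal G,\beta)$, some instance with ratio $\beta$ has $2^{\lfloor h/\Lambda^c\rfloor}$ pairwise disjoint wells.*

To rule out all algorithms, we allow them to be tailored to the graph. A *solver* for $(\mathcal G,\beta)$ is a randomized Boolean circuit. Its inputs are the instances with ratio $\beta$ in which $n\le M^{11}$ and the entries of $C$ are rational with denominators at most $M^{50}$. It must perform one of the following tasks, with success probability at least $3/4$ on each input:

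- *Sampling:* under some coupling, its output is within $1/n$ of a draw from $\pi$ in every coordinate.
- *Optimization:* its output satisfies $F\le\min F+1$.

**Theorem 3.** *There is an absolute constant $c$ with the following property. For every $(\mathcal G,\beta)$, a solver of size $\mathcal T$ yields a randomized circuit of size $(\mathcal TM)^c$ that decides, with error at most $1/3$, satisfiability of all 3-CNF formulas with at most $h/\Lambda^c$ clauses.*

We use the exponential time hypothesis [11] in its non-uniform form: for some $c'>0$ and all large $\nu$, deciding satisfiability of 3-CNF formulas with $\nu$ clauses requires circuits of size $2^{c'\nu}$. Randomized circuits can be derandomized at polynomial cost. Combining Theorems 1 and 3 with Corollary 1 gives our main result.

**Corollary 2.** *Under this hypothesis, for every $(\mathcal G,\beta)$ and for either task, the smallest size $\mathcal T$ of a solver satisfies*

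$$
h/\Lambda^{O(1)}\ \le\ \log\mathcal T\ \le\ O(h\Lambda).
$$

In particular, suppose that $\beta$ and $1/w_*$ are polynomially bounded in $K$. Then a family of label graphs admits solvers of quasi-polynomial size exactly when $h$ is polylogarithmic in $K$.

**Table 1.** Orders of magnitude for unit weights. The entries for $h$ are to be clipped to $[1,K]$.

| Label graph | $\lambda_2(L)$ | $h$ |
|---|---|---|
| Complete graph | $K$ | $\beta/K$ |
| Two equal cliques joined by an edge | $1/K$ | $\beta/K$ |
| Bounded-degree expander | $1$ | $\beta$ |
| Path | $1/K^2$ | $\sqrt{\beta K}$ |

The first three rows follow from $1/\deg(a)\le R(a\leftrightarrow S\setminus a)\le2/\lambda_2(L)$ for $|S|\ge2$. In the second row, the upper bound is applied inside one clique. On a path, this resistance is within a factor of two of the distance from $a$ to $S\setminus a$.

## 6 Interpretation via Information Geometry

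The data term of $F$ is convex along mixture geodesics, and the penalty is convex along exponential geodesics. Theorem 2 of [13] asserts that their sum is strongly convex along Fisher–Rao geodesics. Our Theorem 2 contradicts this whenever $h$ is large, because two disjoint wells force a disconnected sublevel set. The failure is also visible in a small example.

**Proposition 2.** *Take the path $1-3-2$ with unit weights, $\tau=1$, counts $(50,50,0)$, and*

$$
C=\frac1{100}\begin{pmatrix}50&49&1\\49&50&1\\1&1&98\end{pmatrix}.
$$

*Then $F$ has a critical point at which its Hessian has a negative direction.*

**Remarks**

- i) **Role of the metric.** At a critical point, the Hessian form does not depend on the connection. No Riemannian metric makes this $F$ geodesically convex.
- ii) **Role of the two geometries.** The problem is convex in $q$ when $\tau=0$, and convex in $\theta$ when $C=I$. Hardness needs both smoothing and confusion between labels.
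- iii) **Role of the algebraic connectivity.** We have $h\le\max\{1,2\beta/\lambda_2(L)\}$, so a large $\lambda_2(L)$ suffices for tractability. Table 1 shows that it is not necessary.

## 7 Conclusion

We determined, for each label graph and each ratio of data to smoothing, the worst-case cost of computing the GS-B³SE posterior of the class priors. Its logarithm equals the resistance index up to logarithmic factors. The sampler and the count of modes are unconditional, and the lower bound on cost assumes the non-uniform exponential time hypothesis.

**Limitations and future work.** i) We condition on $C$ and $\tau$, and do not treat the full hierarchy. ii) The hard instances use nearly singular confusion matrices, adversarial counts, and polynomially large $n$ and $\tau$. They do not show that the experiments of [13] are hard, and accurate classifiers may admit better bounds. iii) The logarithmic factors are not optimized, so the exact boundary of polynomial time remains open.

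## References

[1] A. Alexandari, A. Kundaje, A. Shrikumar. Maximum likelihood with bias-corrected calibration is hard-to-beat at label shift adaptation. ICML, 2020.

[2] S. G. Baker. The multinomial-Poisson transformation. *The Statistician*, 1994.

[3] D. Blei, J. Lafferty. A correlated topic model of Science. *Ann. Appl. Stat.*, 2007.

[4] H. Chen, S. Liu, J. Yang. Markov chain Monte Carlo with diffusion paths. arXiv:2607.11631, 2026.

[5] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.

[6] M. Garey, D. Johnson. *Computers and Intractability*. Freeman, 1979.

[7] S. Goreinov, E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.*, 2001.

[8] A. Grigor'yan, Y. Lin, Y. Yang. Kazdan–Warner equation on graph. *Calc. Var. PDE*, 2016.

[9] Y. He, C. Zhang. On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200, 2025.

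[10] M. Hill. Exact global MCMC with denoising diffusion. arXiv:2609.00279, 2026.

[11] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.

[12] V. Kann. Maximum bounded 3-dimensional matching is MAX SNP-complete. *Inf. Process. Lett.*, 1991.

[13] M. Kimura. Graph-smoothed Bayesian black-box shift estimator and its information geometry. arXiv:2505.16251, 2025.

[14] F. Koehler, H. Lee, A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. COLT, 2022.

[15] Z. Lipton, Y.-X. Wang, A. Smola. Detecting and correcting for label shift with black box predictors. ICML, 2018.

[16] H. P. H. Luu, Z. Wang. DC-LA: Difference-of-convex Langevin algorithm. arXiv:2601.22932, 2026.

[17] R. Lyons, Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[18] R. Neal. Annealed importance sampling. *Stat. Comput.*, 2001.

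[19] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

[20] S. Oberdörster. Local geometric mixing via Dobrushin contraction with applications to diffusion path Monte Carlo and the proximal sampler. arXiv:2609.28338, 2026.

[21] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 1991.

[22] E. Petrank. The hardness of approximation: gap location. *Comput. Complexity*, 1994.

[23] M. Saerens, P. Latinne, C. Decaestecker. Adjusting the outputs of a classifier to new a priori probabilities: a simple procedure. *Neural Comput.*, 2002.

[24] J. Sohl-Dickstein, E. Weiss, N. Maheswaranathan, S. Ganguli. Deep unsupervised learning using nonequilibrium thermodynamics. ICML, 2015.

[25] D. Sontag, D. Roy. Complexity of inference in latent Dirichlet allocation. NeurIPS, 2011.

[26] K. Than, T. B. Ho. Probable convexity and its application to correlated topic models. arXiv:1312.4527, 2013.

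[27] S. Vavasis. Approximation algorithms for indefinite quadratic programming. *Math. Program.*, 1992.

[28] A. Yuille, A. Rangarajan. The concave-convex procedure. *Neural Comput.*, 2003.

## Appendix A: Proofs

### A.1 The upper bound

**Proof of Lemma 1.** We use a maximal-volume argument as in [7]. Put $r=(h+1)/\beta$. For nonempty $S$, let $D(S)>0$ be the determinant of $L$ with the rows and columns in $S$ deleted; the empty determinant is $1$. For $a\notin S$, Cramer's rule gives $R(a\leftrightarrow S)=D(S\cup a)/D(S)$.

Choose $S$ to maximize $D(S)r^{-|S|}$. Then $R(a\leftrightarrow S)\le r$ for all $a$, and $R(a\leftrightarrow S\setminus a)\ge r$ for $a\in S$. If $|S|>h$, any $h+1$ members of $S$ would contradict the definition of $h$. ∎

**Proof of Theorem 1.** Put $B=nM$, $\kappa=h+1$, $V_*=\min V$, $k=\dim u\le h-1$ and $d=\dim x$.

Write $\theta_i=\langle v_i,p\rangle$. Then $|v_i|^2\le K/(\tau w_*)$, and the $x$-component of $v_i$ has squared length $R(i\leftrightarrow S)/\tau\le\kappa/n$. The gradient and Hessian of each log-sum-exp are a mean and a covariance of the $v_i$. Hence

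$$
\Delta_xf,\ \Delta_xg\le\kappa,\qquad |\nabla f|^2,\ |\nabla g|^2\le B,\qquad V\ge\tfrac12|p|^2,\qquad V_*\le V(0)\le n\log K\le B. \tag{1}
$$

*Step 1: the normalizing constant.* Let $Z=\int e^{-V}$ and let $p_*$ minimize $V$. Let $\xi$ be a centered Gaussian vector with covariance $2^{-J}I_k\oplus I_d$. By convexity, $\mathbb Ef(p_*+\xi)\ge f(p_*)$. By (1) and the heat equation in $x$, $\mathbb Eg(p_*+\xi)\le g(p_*)+\sqrt k+\kappa/2$. The Gibbs inequality $\log Z\ge\operatorname{entropy}(\xi)-\mathbb EV(p_*+\xi)$ gives

$$
c_0:=\log\frac{(2\pi)^{(k+d)/2}\,2^{Jk/2}}{Z}\ \le\ V_*+kJ+k+\kappa/2. \tag{2}
$$

*Step 2: the weight.* Fix $(u,x)$ and suppress $u$, so that derivatives are taken in $x$. Put $z_j=T(y_j)$ for $1\le j\le J$, $z_{J+1}=0$ and $\xi_j=y_j-x$. Let $\varphi_s$ be the density of $\mathcal N(0,sI)$. Gaussian conditioning gives

$$
\frac{\varphi_{2^{j-1}}(y_j-y_{j-1})}{\varphi_{2^{j-2}}\bigl(y_{j-1}-\frac12(y_j+z_j)\bigr)}=\frac{\varphi_{2^j}(y_j-z_j)}{\varphi_{2^{j-1}}(y_{j-1}-z_j)}.
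$$

Multiplying over $j$ and expanding the squares around $x$, we obtain

$$
\log\omega=c_0-V(p)+2^{-J}\frac{|p|^2}2+\sum_{j=1}^J2^{-j}\Bigl(\frac{|x-z_j|^2}{2}+\langle\xi_j,z_j-z_{j+1}\rangle\Bigr).
$$

Let $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge0$. The function $V+D_f(\cdot,y_j)$ is $1$-strongly convex, is at least $V_*$, and is minimized at $z_j$. Therefore

$$
\tfrac12|x-z_j|^2\le V(p)-V_*+D_f(x,y_j).
$$

Also $\frac12|p|^2\le V(p)-V_*+2^J$ by (1). Since $2^{-J}+\sum_j2^{-j}=1$, the terms in $V(p)$ cancel. With (2),

$$
\log\omega\le kJ+k+\frac\kappa2+1+\Sigma,\qquad \Sigma=\sum_{j=1}^J2^{-j}\bigl(D_f(x,y_j)+\langle\xi_j,z_j-z_{j+1}\rangle\bigr). \tag{3}
$$

*Step 3: the remainder.* Take expectations over the forward path, under which $\xi_j\sim\mathcal N(0,(2^j-1)I)$. Gaussian integration by parts gives

$$
\mathbb ED_f(x,y_j)\le\mathbb E\langle\nabla f(y_j)-\nabla f(x),\xi_j\rangle\le2^j\kappa .
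$$

For $\xi\sim\mathcal N(0,sI)$ and a smooth Lipschitz vector field $Y$, the divergence identity [19, §1.3] states

$$
\mathbb E\bigl(\langle\xi,Y\rangle-s\operatorname{div}Y\bigr)^2=s\,\mathbb E|Y|^2+s^2\,\mathbb E\operatorname{tr}\bigl[(\nabla Y)^2\bigr].
$$

With $\|\cdot\|_*$ the nuclear norm, it follows that

$$
\mathbb E|\langle\xi,Y\rangle|\le2s\sup\|\nabla Y\|_*+(s\,\mathbb E|Y|^2)^{1/2}. \tag{4}
$$

The Jacobian $\nabla T(y)=(I+\nabla^2g(T(y)))^{-1}\nabla^2f(y)$ has nuclear norm at most $\kappa$. For $j<J$, put $\zeta=y_{j+1}-y_j$. The proximal map of $g$ is nonexpansive, and $f$ is convex and $\kappa$-smooth, so

$$
\mathbb E|z_j-z_{j+1}|^2\le\kappa\,\mathbb E\langle\nabla f(y_j+\zeta)-\nabla f(y_j),\zeta\rangle\le2^j\kappa^2.
$$

Apply (4), conditionally on $\zeta$, to $Y(\xi)=T(x+\xi)-T(x+\xi+\zeta)$. This gives $\mathbb E|\langle\xi_j,z_j-z_{j+1}\rangle|\le5\kappa2^j$.

For $j=J$, the identity $T(y)=\nabla f(y)-\nabla g(T(y))$ gives $|T|^2\le4B$. Then (4) gives the bound $(2\kappa+2)2^J\le5\kappa2^J$. Hence $\mathbb E|\Sigma|\le6\kappa J$, uniformly in $(u,x)$.

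*Step 4: minorization.* Since $Q=\Pi/\omega$, accepted moves from $p$ to $p'$ have density

$$
\pi(p')\,\mathbb E\min(1/\omega,1/\omega'),
$$

where the weights belong to independent *forward* paths from $p$ and $p'$. The expectation is symmetric in $(p,p')$, which proves reversibility. By (3) and Jensen's inequality, it is at least

$$
\exp(-kJ-k-\kappa/2-1-12\kappa J)\ge e^{-26hJ}\ge B^{-60h}.
$$

Doeblin's coupling bounds the total variation distance after $m$ transitions by $(1-B^{-60h})^m$. ∎

*Finite precision.* Computing $T_u$ is a strongly convex problem with condition number at most $h+2$, so gradient descent converges linearly. Proposals do not depend on the current state, so rounding errors do not accumulate across transitions. Within a transition, each of the $J$ maps has Lipschitz constant polynomial in $B$, and so does $\log\omega$ on paths of polynomial norm. Polynomially many bits per number therefore suffice to couple a Boolean implementation with the exact chain started at $0$.

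**Proof of Lemma 2.** By (1), $V-V_*\ge\max(0,\frac12|p|^2-B)\ge|p|^2/(2B)-1$. Hence

$$
\int e^{-(V-V_*)/2}\le e^{1/2}(4\pi B)^{(K-1)/2}.
$$

The Gibbs inequality with $\xi\sim\mathcal N(0,I/B)$ gives $\int e^{-(V-V_*)}\ge(2\pi/B)^{(K-1)/2}e^{-(K-1)}$. Thus $\mathbb E_\pi e^{(V-V_*)/2}\le(4B)^K$. By Markov's inequality, the failure probability is at most $(4B)^{-K}\le0.01$. ∎

### A.2 Nearly independent labels in an arbitrary graph

For a nonzero vector $m\ge0$, define the Poissonized [2] M-step value

$$
P(m)=\max_{\theta\in\mathbb R^K}\Bigl\{\langle m,\theta\rangle-\sum_ie^{\theta_i}-\mathcal E(\theta)\Bigr\}.
$$

The objective is strictly concave and tends to $-\infty$ at infinity. Its maximizer $\theta(m)=\nabla P(m)$ is smooth in $m$ and solves $e^\theta+L\theta=m$, an equation of Kazdan–Warner type [8]. Write $\operatorname{osc}\theta=\max\theta-\min\theta$.

**Lemma 3.** *(a) If $e^\theta+L\theta\le e^{\theta'}+L\theta'$, then $\theta\le\theta'$. (b) If $\sum_im_i\le\beta$, then $\operatorname{osc}\theta(m)\le2\Lambda$.*

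**Proof.** For (a), evaluate the inequality at a label maximizing $\theta-\theta'$.

For (b), order the labels so that a given vector $v$ is nondecreasing. Summing $Lv$ over the first $j$ labels and using connectivity gives

$$
w_*(v_{j+1}-v_j)\le-\sum_{i\le j}(Lv)_i. \tag{5}
$$

For $v=\theta(m)$, the right side is at most $Ke^{v_j}$. If $v_1\le\log(w_*/K^2)-1$, induction shows that all gaps are at most $1/K$, so $\operatorname{osc}v\le1$. Otherwise $\sum_ie^{v_i}\le\beta$ gives $\operatorname{osc}v\le1+\log(\beta K^2/w_*)\le2\Lambda$. ∎

Theorems 2 and 3 are trivial unless $h\ge\Lambda^c$. Since $h\le e^\Lambda$ and $\Lambda\ge\log6$, by taking $c$ large we may assume from now on that $h\ge\Lambda^{20}$ and that $\Lambda$ exceeds any required absolute constant. Put

$$
\epsilon=\Lambda^{-2},\qquad \alpha=1/(6\Lambda),\qquad k=\lfloor h/\Lambda^2\rfloor .
$$

**Proposition 1.** *There are sets $A\subset S$ with $|S|=k$ and $|A|=\lfloor h/\Lambda^{16}\rfloor$, numbers $t>0$ and $\sigma\ge M^{-5}/\epsilon$ with $tk+\sigma|A|\le\beta$, and weights $b_a\in[M^{-1},M^5]$ with the following property. On $[0,\sigma]^A$, the function*

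$$
\Psi(s)=P(t\mathbf 1_S+s)-P(t\mathbf 1_S)+\sum_{a\in A}s_a\log\frac{b_a\sigma}{s_a}
$$

*equals $\sum_a\Psi_a(s_a)+\mathcal I(s)$, where*

$$
\Psi_a(0)=\Psi_a(\sigma)=0,\qquad \Psi_a(x)\le-\alpha x(1-x/\sigma)+150\epsilon\sigma, \tag{6}
$$

$$
\mathcal I(0)=0,\qquad 0\le\partial_a\mathcal I\le\epsilon. \tag{7}
$$

In words, each label of $A$ prefers to receive either no mass or mass $\sigma$, almost regardless of the others.

**Proof.** Put $\gamma=\beta/h$. Let $S$ consist of $k$ members of a set attaining $h$. Then $1/R(a\leftrightarrow S\setminus a)\le\gamma$ for $a\in S$, and in particular $\gamma\ge w_*/K$.

*Step 1: a family of backgrounds.* Let $t$ range from $t_0=w_*/K^2$ to $t_1=5\Lambda\gamma$, so that $tk\le5\beta/\Lambda$. Define

$$
\theta^0=\theta(t\mathbf 1_S),\qquad \lambda=e^{\theta^0},\qquad \mathcal L=L+\operatorname{diag}\lambda,\qquad G=\mathcal L^{-1}.
$$

The matrix $G$ is symmetric and entrywise nonnegative, and $G\lambda=\mathbf 1$. Since $\sum_i\lambda_i=tk$, Lemma 3 gives $\lambda_i\ge M^{-5}$.

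For $a\in S$, let $\phi_a$ equal $1$ at $a$, vanish on $S\setminus a$, and satisfy $\mathcal L\phi_a=0$ off $S$. By the maximum principle, $\phi_a\ge0$, $\sum_a\phi_a\le1$, and $\phi_a$ decreases when $\lambda$ increases. Put

$$
\ell_a=\langle\lambda,\phi_a\rangle\in[M^{-5},M],\qquad E_a=(\mathcal L\phi_a)_a=\phi_a^\top\mathcal L\phi_a,\qquad \rho_a=\ell_aG_{aa}.
$$

We claim that

$$
\sum_{b\in S}\ell_bG_{ab}=1,\qquad E_a\le\ell_a+\gamma,\qquad \rho_a\ge\frac{\ell_a}{\ell_a+\gamma}. \tag{8}
$$

For the first relation, pair the identity $G_{\cdot a}=\sum_{b\in S}G_{ba}\phi_b$ with $\lambda$.

For the second, note that the entries of $\mathcal L\phi_a$ sum to $\ell_a$, so

$$
E_a-\ell_a=\sum_{b\in S\setminus a}\sum_iW_{bi}\phi_a(i).
$$

This is at most its value for $\lambda=0$, which is $1/R(a\leftrightarrow S\setminus a)\le\gamma$.

For the third, $\mathcal L\phi_a\le0$ off $a$ gives $1=(G\mathcal L\phi_a)_a\le G_{aa}E_a$.

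*Step 2: choosing $t$.* We show that most $\rho_a$ pass from small to large values as $t$ grows.

At $t=t_0$, apply (5) to $v=G_{\cdot a}$. Its right side is at most $\sum_i\lambda_iG_{ia}=1$, so

$$
G_{aa}\le\frac1{t_0k}+\frac K{w_*}\le\frac2{t_0k}.
$$

Since $\sum_a\ell_a\le t_0k$, we get $\sum_a\rho_a\le2$. Thus at least $k/2$ labels have $\rho_a<\epsilon$.

At $t=t_1$, note that $L\phi_a$ sums to zero, is nonpositive off $a$, and is at most $E_a$ at $a$. Hence

$$
t_1=\langle\lambda+L\theta^0,\phi_a\rangle\le\ell_a+E_a\operatorname{osc}\theta^0\le\ell_a+2\Lambda(\ell_a+\gamma).
$$

This forces $\ell_a\ge\gamma$, so $\rho_a\ge1/2$ for every $a\in S$.

In between, $G\operatorname{diag}\lambda$ is a stochastic matrix, and therefore

$$
0\le\frac{d\theta^0}{d\log t}=G\,t\mathbf 1_S=\mathbf 1+\theta^0-G\operatorname{diag}(\lambda)\,\theta^0\le1+2\Lambda .
$$

Take a geometric grid from $t_0$ to $t_1$ with ratio at most $e^{1/(5\Lambda)}$ and $O(\Lambda^2)$ points. In one grid step, each $\lambda_i$ at most doubles, while $\phi_a$ and $G_{aa}$ decrease. So $\rho_a$ at most doubles. At least $k/2$ labels therefore have a grid point at which $\rho_a\in[\epsilon,2\epsilon]$.

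Apply the pigeonhole principle to this grid point and to the $O(\Lambda)$ dyadic ranges of $\ell_a$. We obtain one value of $t$, a number $\ell\ge M^{-5}$, and a set $S'\subset S$ with $|S'|\ge k/\Lambda^4$ on which $\rho_a\in[\epsilon,2\epsilon]$ and $\ell_a\in[\ell,2\ell]$. By (8), every $a\in S'$ satisfies

$$
\ell\le3\epsilon\gamma,\qquad E_a\le2\gamma,\qquad G_{aa}\le\frac{2\epsilon}\ell,\qquad \sum_{b\in S'}\frac{G_{ab}}{G_{bb}}\le\frac2\epsilon. \tag{9}
$$

*Step 3: one label.* Substituting $\theta=\theta^0+w$ gives, for $s\ge0$,

$$
\begin{aligned}
\psi(s)&:=P(t\mathbf 1_S+s)-P(t\mathbf 1_S)-\langle s,\theta^0\rangle\\
&=\max_w\Bigl\{\langle s,w\rangle-\sum_i\lambda_i(e^{w_i}-1-w_i)-\mathcal E(w)\Bigr\}.
\end{aligned}
$$

The maximizer $w(s)=\nabla\psi(s)$ is nonnegative by Lemma 3(a). For $a\in S'$, define

$$
\psi_a(x)=\psi(x\mathbf 1_a),\qquad \eta_a(x)=\frac{\psi_a(x)}x-\log\frac x\ell .
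$$

Put $x_1=\ell/\epsilon$ and $x_2=\Lambda^3\gamma$. Then $x_1<x_2\le\beta/\Lambda$ and $\log(x_2/\ell)\le6\Lambda$.

Since $e^w-1-w\ge w^2/2$ for $w\ge0$, we have $\psi_a(x)\le x^2G_{aa}/2\le x^2/x_1$. The test vector $w=y\phi_a$ with $y\ge0$ gives $\psi_a(x)\ge xy-2\ell e^y-\gamma y^2$, and we take $x=x_2$, $y=\log(x_2/\ell)$. These two estimates yield

$$
\eta_a(x)\le1+\log(\ell/x)\quad(x\le x_1),\qquad \eta_a(x_2)\ge-3. \tag{10}
$$

Take a geometric grid from $x_1$ to $x_2$ with ratio at most $e^\epsilon$ and $O(\Lambda^3)$ points. For each $a$, choose a grid point maximizing $\eta_a(x)-\alpha\log x$. Some point $\sigma$ is chosen by all labels of a set $S''\subset S'$ with $|S''|\ge k/\Lambda^8$. For these labels, comparison with $x_2$ gives $\eta_a(\sigma)\ge-4$.

Define $b_a$ by $-\log b_a=\theta^0_a+\psi_a(\sigma)/\sigma$. This is the average of $\theta_a(t\mathbf 1_S+x\mathbf 1_a)$ over $x\in[0,\sigma]$, so it lies in $[-5\Lambda,\Lambda]$. The stated decomposition holds with

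$$
\Psi_a(x)=x\bigl(\eta_a(x)-\eta_a(\sigma)\bigr),\qquad \mathcal I(s)=\psi(s)-\sum_a\psi_a(s_a).
$$

If $x\in[x_1,\sigma]$, round it up to the grid. Since $\psi_a(x)/x$ is nondecreasing, the choice of $\sigma$ gives

$$
\eta_a(x)-\eta_a(\sigma)\le-\alpha\log(\sigma/x)+2\epsilon\le-\alpha(1-x/\sigma)+2\epsilon .
$$

If $x\le x_1$, then (10) gives

$$
\Psi_a(x)+\alpha x\le x\bigl(6+\log(\ell/x)\bigr)\le e^5\ell\le150\epsilon\sigma.
$$

This proves (6).

*Step 4: removing interactions.* Let $N_0=\lfloor h/\Lambda^{16}\rfloor$. Choose $2N_0$ labels of $S''$ uniformly at random. For each chosen $a$, sum $G_{ab}/G_{bb}$ over the other chosen labels $b$. By (9), the average of these sums has expectation at most $4N_0/(\epsilon|S''|)$. Fix a choice meeting this bound, and let $A$ be the half with the smallest sums. Then

$$
\sum_{b\in A\setminus a}\frac{G_{ab}}{G_{bb}}\le\frac{8N_0}{\epsilon|S''|}\le\frac{\epsilon}{6\Lambda}\qquad(a\in A). \tag{11}
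$$

Also $tk+\sigma|A|\le6\beta/\Lambda\le\beta$.

For $s\in[0,\sigma]^A$, put $w^b=w(s_b\mathbf 1_b)$. The function $e^w-1$ is superadditive on $[0,\infty)$, so Lemma 3(a) gives $w^a\le w(s)\le\sum_bw^b$.

Off $b$, we have $\mathcal Lw^b\le\lambda(e^{w^b}-1)+Lw^b=0$. The maximum principle then gives $w^b\le w^b_b\,G_{\cdot b}/G_{bb}$. Finally, $w_b^b\le\log(\beta/\lambda_b)\le6\Lambda$. By (11),

$$
0\le\partial_a\mathcal I=w_a(s)-w_a^a\le\sum_{b\in A\setminus a}w^b_a\le\epsilon,
$$

which proves (7). ∎

### A.3 The lower bounds

Both theorems use the following construction. Take nonempty sets $A_j\subset A$ indexed by $j\in\mathcal U$, with each label in at most three of them. Take $\sigma'>0$ with $\sigma'|\mathcal U|\le\sigma|A|$. Put $\mu=tk+\sigma'|\mathcal U|\le\beta$ and

$$
\Phi(\theta)=\mathcal E(\theta)-t\sum_{a\in S}\log q_a-\sigma'\sum_{j\in\mathcal U}\log\sum_{a\in A_j}b_aq_a .
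$$

**Lemma 4.** *There is a constant $c_1$, depending on the sets $A_j$ only through $|\mathcal U|$, such that:*

*(a) some sequence of instances with ratio $\beta$ has $F/\tau\to\Phi+c_1$ locally uniformly;*

*(b) some valid solver input with $n=\lceil M^{10}\rceil$ has $|\min F/\tau-\min\Phi-c_1|\le M^{-6}$. A circuit of size $M^{O(1)}$ computes this input from the sets $A_j$.*

**Proof.** Build a matrix $C^0$ from the following rows, each with a weight:

- for $a\in S$, the row $\frac18\mathbf 1_a^\top$, with weight $t$;
- for $j\in\mathcal U$, the row with entries $b_a/(8M^5)$ on $A_j$ and zero elsewhere, with weight $\sigma'$;
- the row $\frac18\mathbf 1^\top$, with weight $\beta-\mu$;
- one row completing the column sums to one, with weight zero.

This uses at most $4k+2\le K$ rows. The remaining rows and weights are zero. If the counts are $\tau$ times the weights, the objective for $C^0$ is exactly $\tau(\Phi+c_1)$.

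Round these counts up or down to integers with sum $n$. Round $C^0$ to a rational column-stochastic matrix, and mix it with a small positive multiple of $\frac12I+\frac1{2K}\mathbf 1\mathbf 1^\top$. The determinant is a nonzero polynomial of degree at most $K$ in the mixing coefficient, so one of any $K+1$ coefficients gives an invertible $C$. Letting the perturbation vanish and $n\to\infty$ proves (a).

For (b), use the denominator $\lceil M^{21}\rceil$ for both the rounding and the mixing coefficient. Then $C$ is entrywise within $M^{-19}$ of $C^0$, its denominators are at most $M^{50}$, and $\tau\ge M^9$.

A critical point of $F$ satisfies $L\theta+\beta q\ge0$. After a shift, it therefore equals $\theta(m)$ for some $m\ge0$ of total mass $\beta$. The same holds for $\Phi$ with mass $\mu$. By Lemma 3, all minimizers of both functions have $\operatorname{osc}\theta\le2\Lambda$.

On that region $q_i\ge M^{-3}$, so $(C^0q)_j\ge M^{-10}$ for each row of positive weight. There we have

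$$
|F/\tau-\Phi-c_1|\le2\beta M^{-9}+10K\Lambda/\tau\le M^{-6}.
$$

The data of Proposition 1 depend only on $(\mathcal G,\beta)$, so they can be built into the circuit to $O(\Lambda)$ bits. ∎

We also need a dual form of $\Phi$. An *allocation* is an array $m_{ja}\ge0$, for $a\in A_j$, with $\sum_am_{ja}=\sigma'$ for every $j$. Its loads are $s_a=\sum_jm_{ja}$. Define

$$
H(\theta,m)=\langle t\mathbf 1_S+s,\theta\rangle-\sum_ie^{\theta_i}-\mathcal E(\theta)-P(t\mathbf 1_S)+\sum_{j,a}m_{ja}\log\frac{b_a\sigma'}{m_{ja}} .
$$

This is strictly concave in $m$, with maximizer $m_{ja}\propto b_aq_a$ on each $A_j$. The best constant shift of $\theta$ has $\sum_ie^{\theta_i}=\mu$. With $\Phi_0=\mu\log\mu-\mu-P(t\mathbf 1_S)$, we obtain

$$
\Phi_0-\Phi(\theta)=\max_{y\in\mathbb R,\ m}H(\theta+y\mathbf 1,m). \tag{12}
$$

When all loads are at most $\sigma$, the definition of $\Psi$ gives

$$
\max_\theta H(\theta,m)=\Psi(s)+\sum_{j,a}m_{ja}\log\frac{\sigma's_a}{\sigma m_{ja}} . \tag{13}
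$$

**Proof of Theorem 2.** Let the $A_j$ be $\lfloor|A|/2\rfloor$ disjoint pairs, and let $\sigma'=\sigma$. An allocation is then determined by its loads, and the last sum in (13) vanishes.

Choose a leader in each pair. Let $s^*$ maximize $\Psi$ among the allocations that give every leader at least $\sigma/2$. If such an allocation has a tie in some pair, move that pair's whole mass to its leader. By (6) and (7), this increases $\Psi$ by at least

$$
\Gamma=\sigma(\alpha/2-301\epsilon)>0.
$$

So $s^*$ has no ties, and it is a local maximizer of $\Psi$ among all allocations.

Put $\theta^*=\theta(t\mathbf 1_S+s^*)$. We have $H(\theta^*,\cdot)\le\Psi$ with equality at $s^*$, so by concavity $s^*$ maximizes $H(\theta^*,\cdot)$. Hence $s^*_a\propto b_aq^*_a$ within each pair. Thus $\theta^*$ lies in the open set $O$ on which every leader has the larger value of $b_aq_a$ in its pair. By (12), $\Phi(\theta^*)\le\Phi_0-\Psi(s^*)$.

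On the boundary of $O$, the maximizing allocation in (12) gives every leader at least $\sigma/2$ and has a tie. So $\Phi\ge\Phi_0-\Psi(s^*)+\Gamma$ there.

Since $\Phi$ is coercive modulo constants, the intersection of $O$ with a large ball is a well of $\Phi$. Different choices of leaders give disjoint wells, and wells persist under locally uniform convergence. Lemma 4(a) gives an instance with $2^{\lfloor|A|/2\rfloor}$ of them. ∎

**Proof of Theorem 3.** We use the following known result.

> There are absolute constants $\delta_0,D_0>0$ and a polynomial-time map sending a 3-CNF formula with $\nu$ clauses to a family of $N\le\nu\operatorname{polylog}\nu$ triples that cover a set $\mathcal U$ of $3r$ elements, with $r\le N\le D_0r$. If the formula is satisfiable, some $r$ triples are pairwise disjoint. Otherwise at most $(1-\delta_0)r$ are.

This is Dinur's quasi-linear PCP theorem [5], followed by the linear-size reductions to bounded-occurrence 3-SAT [21] and to bounded three-dimensional matching with perfect completeness [22]; see also [6, 12].

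For $\nu\le h/\Lambda^c$ we have $N\le|A|$, so we may identify the triples with distinct labels of $A$. Let $A_j$ be the set of triples containing $j$, and let $\sigma'=\sigma/3$. Every allocation has $s_a\le\sigma$ and $\sum_as_a=\sigma r$. By Jensen's inequality, the last sum in (13) is nonpositive. It vanishes when each triple receives equal amounts from its three elements.

*Satisfiable case.* Allocate each element to its triple in an exact cover. All loads are $0$ or $\sigma$, so $\Psi(s)=\mathcal I(s)\ge0$. By (12) and (13), $\min\Phi\le\Phi_0$.

*Unsatisfiable case.* Consider any allocation. A triple with $s_a>5\sigma/6$ receives more than half of the mass of each of its elements. Such triples are pairwise disjoint, so they carry total load at most $(1-\delta_0)\sigma r$. The others carry at least $\delta_0\sigma r$ and have $1-s_a/\sigma\ge1/6$. By (6) and (7),

$$
\Psi(s)\le-\sigma r\Bigl(\frac{\alpha\delta_0}6-151D_0\epsilon\Bigr)\le-\epsilon\sigma\le-M^{-5}.
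$$

Hence $\min\Phi\ge\Phi_0+M^{-5}$.

*Decision.* Run the solver on the instance of Lemma 4(b). A successful optimizer returns a point where $F/\tau$ is within $M^{-9}$ of its minimum.

By Lemma 2, an exact posterior draw is within $M^{-7}$ of that minimum with probability $0.99$. At such a point $\mathcal E\le\beta\log K+1\le M$, by (1). Changing each coordinate by at most $1/n$ then changes $F/\tau$ by at most

$$
2\beta/n+2K\sqrt M/n+K^2/n^2\le M^{-8}.
$$

For either task, the output is therefore within $M^{-6}$ of the minimum of $F/\tau$ with probability at least $0.74$.

Evaluate $F/\tau$ at the output to accuracy $M^{-6}$, and compare it with $\Phi_0+c_1+M^{-5}/2$. For fixed $(\mathcal G,\beta)$ this threshold depends only on $r$, so it can be built into the circuit. The comparison decides satisfiability, and the total size is $(\mathcal TM)^{O(1)}$. ∎

### A.4 The three-label example

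**Proof of Proposition 2.** Put $u=q_1/q_3$ and $v=q_2/q_3$. Up to a constant,

$$
\begin{aligned}
F={}&\tfrac12(\log^2u+\log^2v)+100\log(u+v+1)\\
&-50\log(50u+49v+1)-50\log(49u+50v+1).
\end{aligned}
$$

Along $u=v=e^y$, the derivative in $y$ is

$$
2y-100\Bigl(\frac1{2e^y+1}-\frac1{99e^y+1}\Bigr).
$$

It is negative at $y=2$ and positive for large $y$, so it vanishes at some $y>2$. By symmetry, this is a critical point of $F$. Along the curve $(u,v)=e^y(1+\xi,1-\xi)$, the second derivative at $\xi=0$ is

$$
2(1-y)+\frac{100e^{2y}}{(99e^y+1)^2}<-2+\frac{100}{99^2}<0 .
$$

This is the required negative direction. ∎
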